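# Coherent Borrowing from External Data: The Price of Choosing Wasserstein Radii After Seeing the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When external data are borrowed under a Wasserstein ambiguity set, a larger radius is read as a more cautious assumption. For the BOND test of Kimura and Tamano (2026), however, enlarging the radius changes the borrowing weights and can create a rejection. We ask what it costs to make every overstatement of the radii harmless. First, provided the current trial alone has power at least one half, we show that searching over all larger radii is exactly equivalent to deleting historical sources. This gives the worst-case type I error of BOND under data-dependent but correct radii. Second, for every design, we find the smallest critical value at which any procedure can remove this error and keep BOND's power formula, and we give a procedure attaining it. Third, we consider $J\to\infty$ independent sources and require only a fixed power. The necessary information then grows by a factor of order $J/\log J$, and we obtain an exact detection boundary for analyses that retain a given fraction of the sources.

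**Keywords:** Clinical trials; Coherence; Information borrowing; Post-selection inference; Sensitivity analysis; Wasserstein ball

## 1 Introduction

External data can reduce the size of a clinical trial if their discrepancy from the current population is bounded. Kimura and Tamano (2026) express this bound as a Wasserstein radius. Their test, BOND, subtracts the worst-case bias from a weighted estimator and chooses the weights to maximize worst-case power. Because the radius is hard to specify, they recommend examining a range of values, and they also consider radii estimated from the data and then inflated.

Their colorectal cancer example shows a difficulty. As the radius grows from $0$ to $0.1$, the robust $p$-value *falls* from $0.004$ to $7.7\times10^{-10}$. The null hypothesis has become larger, yet the reported evidence against it has become stronger. An analyst can therefore gain by overstating a radius, although every assumption in the final report remains true. This does not contradict the guarantee for a fixed radius. It raises a different question: how much can be gained in this way, and what must any method give up to prevent it?

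Three lines of work are relevant. First, optimal inference under a fixed bias bound is well understood (Donoho, 1994; Armstrong and Kolesár, 2021), including with several transfer sources (Meng and Li, 2026). Re-optimizing over a range of bounds is a common recommendation (e.g., Shirota, 2026), although the resulting statements are not simultaneous (Alexopoulos, 2026). Second, the principle that rejecting a hypothesis should entail rejecting its subhypotheses is Gabriel's (1969) *coherence*; see also Marcus et al. (1976) and Schervish (1996). The usual protection against a search is to calibrate a maximum statistic (Rosenbaum, 2012; Berk et al., 2013; Armstrong and Kolesár, 2018; Cohen et al., 2020). Third, rates of order $(\log J)^{-1/2}$ are known, up to constants, for estimating a Gaussian mean from $J$ observations subject to nonignorable missingness (Ma et al., 2024) or to mean shifts (Kotekal and Gao, 2024).

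Calibrating a maximum gives a sufficient correction for a given statistic. It does not say whether another method could avoid the cost. To our knowledge, no lower bound over all coherent procedures is available for radius-indexed inference.

We give such bounds together with matching procedures. Theorem 3.1 reduces the continuum of overstatements to finitely many deletions. Theorem 3.2 identifies the optimal coherent critical value for each design. Theorems 4.1 and 4.2 treat many sources. At a fixed power, they show that the squared noncentrality required by maximum-statistic calibration can be reduced by a factor of order $\log J$, and by no more.

Section 2 sets up the problem, and Section 3 develops the coherent test. Section 4 treats many sources, Section 5 gives numerical values, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Problem Setup

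Let $\theta$ be the treatment effect in the current trial and $X_0$ the difference of its two arm means. Each of $J$ historical cohorts corresponds to one current arm. Let $X_k$ be the difference obtained when cohort $k$ replaces that arm. Then $\mathbb E X_k=\theta+\Delta_k$, where $|\Delta_k|$ is at most the $W_1$ distance between the laws of the cohort and the arm. We work in the model

$$
X\sim N(\theta\mathbf 1+\Delta,\Sigma),\qquad \Delta_0=0, \tag{1}
$$

with $\Sigma$ known and positive definite. We test $\theta\le0$ at level $\alpha\in(0,1/2)$, with target effect $\theta_1>0$. Write $z=z_{1-\alpha}$ and $\bar\Phi=1-\Phi$.

A radius vector $\rho\in[0,\infty]^J$ is *correct* if $\rho\ge|\Delta|$ coordinatewise. This holds whenever the Wasserstein balls contain the historical laws. We set $\rho_0=0$ and $0\cdot\infty=0$. For $S\subseteq[J]=\{1,\dots,J\}$, let $\rho^S$ equal $\rho$ on $S$ and $\infty$ on $[J]\setminus S$. Thus $\rho^S$ deletes the sources outside $S$.

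For normal outcomes with a common known variance and no covariates, (1) is exact and the Wasserstein distances equal $|\Delta_k|$. In that case the overall sample mean is independent of $X$, and $X$ is sufficient once the expectation of that mean is fixed. Since we allow randomized tests, our lower bounds also cover procedures that use patient-level data.

### 2.2 The BOND Test

Effective borrowing estimators have the form $w^\top X$, with $\mathbf 1^\top w=1$ and $w\in\mathcal C=\mathbb R\times[0,\infty)^J$. Write $\|w\|^2=w^\top\Sigma w$. We use BOND's correction for continuous outcomes and take its caps on borrowing to be inactive. BOND then maximizes $(\theta_1-2\rho^\top w)/\|w\|$.

It is convenient to drop the normalization and define

$$
b(\rho)=\operatorname*{arg\,max}_{b\in\mathcal C}\Big\{(\theta_1\mathbf 1-2\rho)^\top b-\tfrac12\|b\|^2\Big\},\qquad \kappa(\rho)=\|b(\rho)\|,\qquad u(\rho)=\frac{b(\rho)}{\kappa(\rho)}.
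$$

A vector $b\in\mathcal C$ equals $b(\rho)$ if and only if

$$
(\Sigma b)_0=\theta_1,\qquad (\Sigma b)_k\ge\theta_1-2\rho_k\ \text{ with equality if } b_k>0\quad(k\in[J]). \tag{2}
$$

Hence $\kappa(\rho)^2=(\theta_1\mathbf 1-2\rho)^\top b(\rho)$ and $\mathbf 1^\top b(\rho)>0$. By (2) and the Cauchy–Schwarz inequality, the BOND weights are proportional to $b(\rho)$. BOND rejects when

$$
T_\rho=u(\rho)^\top(X-\rho)\ge z,
$$

and its worst-case power is $\Phi(\kappa(\rho)-z)$. The optimal value of the program is $\kappa(\rho)^2/2$. Thus $\kappa$ is nonincreasing in $\rho$, and its minimum is the current-only noncentrality $\kappa_0=\theta_1/\sqrt{\Sigma_{00}}$.

### 2.3 Coherent Families

A sensitivity analysis is a family $\varphi=(\varphi_\rho)$ of $[0,1]$-valued tests, which may depend on $\theta_1$ and $\Sigma$. It is *valid* if $\mathbb E_{\theta,\Delta}\varphi_\rho\le\alpha$ whenever $\theta\le0$ and $|\Delta|\le\rho$. It is *coherent* if $\rho\le\rho'$ implies $\varphi_\rho\ge\varphi_{\rho'}$. Its robust power is

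$$
\mathrm{Pow}(\varphi,\rho)=\inf_{|\Delta|\le\rho}\mathbb E_{\theta_1,\Delta}\varphi_\rho .
$$

The *post hoc error* of a nonrandomized family is

$$
\sup_{\theta\le0,\ \Delta}\ \mathbb P_{\theta,\Delta}\big(\varphi_\rho=1\text{ for some }\rho\ge|\Delta|\big).
$$

A coherent valid family has post hoc error at most $\alpha$. Conversely, a family with post hoc error at most $\alpha$ is dominated by the coherent valid family $\sup_{\rho'\ge\rho}\varphi_{\rho'}$. The cost of making overstatement harmless is therefore the cost of coherence.

## 3 Proposed Method

### 3.1 Worst-Case Error over Correct Radii

For $Z\sim N(0,\Sigma)$, define

$$
A(c)=\sup_{\rho\in[0,\infty)^J}\mathbb P\Big(\max_{S\subseteq[J]}u(\rho^S)^\top Z\ge c\Big),\qquad c^*=\min\{c:A(c)\le\alpha\}.
$$

Allowing infinite radii does not change the supremum. Since $u$ depends on $(\rho,\theta_1)$ only through $\rho/\theta_1$, neither $A$ nor $c^*$ depends on $\theta_1$. The function $A$ is Lipschitz and satisfies $\bar\Phi\le A\le2^J\bar\Phi$, so $z\le c^*\le z_{1-\alpha/2^J}$.

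**Theorem 3.1 (Overstatement reduces to deletion).** *Let $c>0$.*

*(i) If $\rho'\ge\rho$, then $b(\rho')$ lies in the convex hull of $\{b(\rho^S):S\subseteq[J]\}$.*

*(ii) If $\kappa_0\ge c$, then for every $\rho$ and every data set,*

$$
T_{\rho'}\ge c\ \text{ for some }\rho'\ge\rho\quad\Longleftrightarrow\quad T_{\rho^S}\ge c\ \text{ for some }S\subseteq[J].
$$

*(iii) The post hoc error of the family $\mathbf 1\{T_\rho\ge c\}$ is at least $A(c)$, with equality if $\kappa_0\ge c$.*

*(iv) If $J=1$, then $A(c)=1-\Phi_2(c,c;r)$, where $\Phi_2$ is the standard bivariate normal distribution function and the correlation is $r=\kappa_0/\kappa(0)$.*

The proof is in Appendix A.2. For $c=z$, the condition $\kappa_0\ge c$ says that the current trial alone has power at least one half. Partial down-weighting then never produces a rejection that deletion could not. With one source, a whole sensitivity curve counts as exactly two tests. Their worst-case correlation $r$ is the ratio of the standard errors at $\rho=0$ and $\rho=\infty$.

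### 3.2 Optimal Coherent Calibration

Define the *coherent BOND* family by

$$
\varphi^*_\rho=\mathbf 1\Big\{T_{\rho^S}\ge c^*+\frac{(c^*-\kappa(\rho^S))_+^2}{2\kappa(\rho^S)}\ \text{ for some }S\subseteq[J]\Big\}. \tag{3}
$$

The second term in the threshold vanishes when $\kappa_0\ge c^*$. It extends the reduction to deletions to underpowered designs.

**Theorem 3.2 (The optimal critical value).** *Fix $J$, $\Sigma$ and $\alpha$.*

*(i) For every $\theta_1>0$, the family $\varphi^*$ is valid and coherent, and*

$$
\mathrm{Pow}(\varphi^*,\rho)\ge\Phi(\kappa(\rho)-c^*)\quad\text{whenever }\kappa(\rho)\ge c^*.
$$

*(ii) Suppose $\kappa_0\ge c$ and some coherent valid family has $\mathrm{Pow}(\varphi,\rho)\ge\Phi(\kappa(\rho)-c)$ for all $\rho$. Then*

$$
A(c+\varepsilon)\le\alpha+2^Je^{-\kappa_0\varepsilon}\qquad\text{for all }\varepsilon>0.
$$

*Consequently, no procedure achieves the guarantee in (i) for every $\theta_1$ with a constant smaller than $c^*$.*

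*(iii) If BOND borrows at $\rho=0$, there is no $\theta_1$ for which a coherent valid family matches BOND's robust power at every radius.*

The proof is in Appendix A.3. Coherence changes BOND's power formula only by replacing $z$ with $c^*$. This replacement is optimal design by design, among all tests, whether or not they are based on weighted means.

### 3.3 Implementation and Algorithm

The procedure needs the same summary statistics as BOND.

1. Compute $c^*$, or use any upper bound such as $z_{1-\alpha/2^J}$. For $J=1$, solve $\Phi_2(c^*,c^*;r)=1-\alpha$.
2. Choose the radii, possibly after seeing the data.
3. Run BOND on each subset of the sources and apply (3).

**Proposition 3.3 (Estimated variances and nonnormal outcomes).** *Fix $J$. Consider null distributions indexed by $n$ with $\mathbb EX=\theta\mathbf 1+\Delta$, $\sqrt n(X-\mathbb EX)\to_dN(0,\Sigma)$ and $n\hat\Sigma\to_p\Sigma$, where $\Sigma$ is positive definite. Allow $\theta$, $\Delta$ and $\theta_1$ to depend on $n$. If (3) is computed from $\hat\Sigma$, then*

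$$
\limsup_{n\to\infty}\mathbb P(\varphi^*_\rho=1\text{ for some correct }\rho)\le\alpha .
$$

The proof is in Appendix A.4. The guarantee thus covers any data-driven radii, on the event that they are large enough.

## 4 Many Historical Sources

Suppose now that each source is a trial contributing its own effect estimate, with $\rho_k$ the sum of its two arm radii. Then (1) holds with $\Sigma=\mathrm{diag}(1/n_0,\dots,1/n_J)$, where $n_k$ denotes information, and

$$
\kappa(\rho)^2=\sum_{k=0}^Jn_k(\theta_1-2\rho_k)_+^2 .
$$

Take equal $n_k$ and $\rho=0$, and retain the sources with positive errors. The resulting null statistic is $(1+o_p(1))\sqrt{J/\pi}$. Hence BOND's post hoc error tends to one. Together with the Cauchy–Schwarz inequality, this also gives $(c^*)^2\asymp J$.

The lower bound in Theorem 3.2(ii) uses the whole power curve, including powers near one. This section asks how much of the cost remains when a conventional power suffices.

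### 4.1 An Exact Detection Boundary

The radius vector $0^S$ trusts the sources in $S$ fully and assumes nothing about the others. Define

$$
L(s)=1+e^s+\big|e^s-e^{\,i\min\{s/\sqrt2,\ \pi\}}\big|,\qquad i=\sqrt{-1}.
$$

**Theorem 4.1 (Detection boundary).** *Let $n_1=\dots=n_J=n$, with $n_0$ arbitrary. Fix $f\in(0,1)$ and $s>0$, and put*

$$
\theta_1=\frac{s}{\sqrt{2n\log J}},\qquad \Pi_J(\varphi)=\min_{|S|\ge fJ}\mathrm{Pow}(\varphi,0^S).
$$

*(i) If $fL(s)<2$, every sequence of coherent valid families satisfies $\Pi_J(\varphi)\le\Phi(\kappa_0-z)+o(1)$ as $J\to\infty$.*

*(ii) If $fL(s)>2$, some sequence of coherent valid families satisfies $\Pi_J(\varphi)\to1$.*

The proof is in Appendix A.5. Below the boundary, no coherent method improves on the current trial alone in the worst case, although BOND's power tends to one. The $fJ$ perfectly commensurate trials are worth information of order $n\log J$ rather than $nJ$.

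Two mechanisms determine $L$. Selecting favorable sources imitates a treatment effect until the upper tail is exhausted, which gives $e^s$. The deleted sources must also look like Gaussian observations with some means, which gives the complex exponential. The test in (ii) checks both conditions, so it uses the deleted data.

### 4.2 The Price at a Fixed Power

Fix $\beta\in(0,1-\alpha)$. Let $K_J$ be the infimum of the $K$ with the following property: for every $\theta_1$, some coherent valid family has robust power at least $1-\beta$ at all $\rho\in[0,\infty]^J$ with $\kappa(\rho)\ge K$. Without coherence, BOND achieves this with $K=z+z_{1-\beta}$ for every $J$.

**Theorem 4.2 (Price of coherence).** *For every sequence of diagonal designs with $n_0\le\min_{k\ge1}n_k$,*

$$
0.254<\frac4{L(2)}\le\liminf_{J\to\infty}\frac{K_J^2\log J}{J}\le\limsup_{J\to\infty}\frac{K_J^2\log J}{J}\le\frac2{e^2}<0.271 .
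$$

*If the tests must also be nondecreasing in each $X_k$, the limit exists and equals $2/e^2$.*

The proof is in Appendix A.6. Since $\kappa^2$ is proportional to the sample sizes, coherence multiplies the worst-case sample size requirement by a factor of order $J/\log J$.

The upper bound is attained by a counting rule that does not involve $\theta_1$. Put $V_k=\sqrt{n_k}(X_k-\rho_k)$ for $0\le k\le J$, and define $x$ by $(J+1)\bar\Phi(x)=\log J$. Reject if

$$
\max_kV_k\ge z_{1-\alpha/(2J+2)}\qquad\text{or}\qquad\#\{k:V_k>x\}\ge\log J+\sqrt{2\alpha^{-1}\log J}. \tag{4}
$$

## 5 Numerical Illustration

The table evaluates Theorem 3.1(iv) at $\alpha=0.025$. Its last row is $\{(c^*+z_{0.8})/(z+z_{0.8})\}^2$, the factor by which all sample sizes are scaled to restore the guarantee of 80% power.

| Standard error ratio $r$ | $\to0$ | $0.50$ | $0.71$ | $0.93$ |
|---|---|---|---|---|
| Post hoc error $A(z)$ of BOND | 0.049 | 0.045 | 0.042 | 0.034 |
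| Critical value $c^*$ | 2.24 | 2.21 | 2.18 | 2.09 |
| Sample size factor | 1.21 | 1.19 | 1.16 | 1.09 |

In the colorectal cancer example, Kimura and Tamano report an interval width ratio of $0.930$ at radius zero. The normal approximation therefore gives $c^*\approx2.09$. Their current-only statistic is about $6.0$, with standard error about $0.026$. For any target effect of at least $0.06$, rule (3) rejects at every radius through $S=\varnothing$. Their conclusion thus holds simultaneously over all radii.

## 6 Discussion

A robust test that is optimal at each radius need not be safe when the radius is overstated. With one historical source, the repair is a bivariate normal critical value and its cost is modest. With many separately adjustable radii, most of the benefit of pooling is lost in the worst case, whatever the method. A protocol should therefore fix the radii in advance, or pool the sources into a few prespecified groups that each have one radius.

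The results have three limitations. First, coherence offers no protection against a radius that is too small. Second, Section 4 uses exactly Gaussian summaries, and its logarithmic asymptotics say little about small $J$, where (3) is the appropriate procedure. Third, for tests that need not be monotone in the data, Theorem 4.2 leaves a gap of about 6% in the constant, which we have not closed.

## Appendix A: Proofs

### A.1 Technical Lemmas

Write $\hat\sigma(\omega)=\int e^{i\omega y}\sigma(dy)$, and let $\phi_a$ be the $N(a,1)$ density. The first lemma is an interpolation formula of the classical type used for Bernstein inequalities (Boas, 1954, Chapter 11).

**Lemma A.1.** *Let $0<g<\tau$ and $0<\vartheta<\pi$. There is a real signed measure $\sigma$ of total variation $R=|\tau-ge^{i\vartheta}|$ such that $\hat\sigma$ is Lipschitz on $\mathbb R$ and $\hat\sigma(\omega)=\tau-ge^{i\vartheta\omega}$ for $|\omega|\le1$.*

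*Proof.* Write $\tau-ge^{i\vartheta}=Re^{-i\gamma}$ with $\gamma\in(0,\pi/2)$. The function $q(\omega)=\tau e^{i\gamma\omega}-ge^{i(\gamma+\vartheta)\omega}$ satisfies $q(\pm1)=R$. Hence $M:=\tau\sin\gamma=g\sin(\gamma+\vartheta)>0$, which forces $\gamma+\vartheta<\pi$.

The 2-periodic extension $\tilde q$ of $q|_{[-1,1]}$ is Lipschitz. Its Fourier coefficients are

$$
\sigma_j=\frac12\int_{-1}^1q(\omega)e^{-i\pi j\omega}d\omega=\frac{(-1)^jM\vartheta}{(\gamma-\pi j)(\gamma+\vartheta-\pi j)},\qquad j\in\mathbb Z .
$$

They are summable, and every denominator is positive. Therefore $\sum_j|\sigma_j|=\sum_j(-1)^j\sigma_j=q(1)=R$. The measure $\sigma=\sum_j\sigma_j\delta_{\pi j-\gamma}$ has transform $e^{-i\gamma\omega}\tilde q(\omega)$, as required. ∎

The next lemma combines two known devices: rejection sampling, as in Ma et al. (2024), and matching of characteristic functions, as in Cai and Jin (2010) and Kotekal and Gao (2024).

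**Lemma A.2.** *In a diagonal design, fix $f\in(0,1)$ and $s>0$, and put*

$$
a=\frac{s}{\sqrt{2\log J}},\qquad\theta_1=\frac a{\sqrt{\min_{k\ge1}n_k}},\qquad\bar\rho_k=\frac12\Big(\theta_1-\frac a{\sqrt{n_k}}\Big)\ge0\quad(k\in[J]).
$$

*If $fL(s)<2$, then uniformly over coherent valid families,*

$$
\min_{|S|\ge fJ}\mathrm{Pow}(\varphi,\bar\rho^S)\le\Phi(\kappa_0-z)+o(1).
$$

*For families that are nondecreasing in the data, $fe^s<1$ suffices.*

*Proof.* Put $Y_k=\sqrt{n_k}(X_k-\bar\rho_k)$. The radius $\bar\rho_k$ is correct if $\theta=0$ and $\mathbb EY_k=0$. It is also correct if $\theta=\theta_1$ and $\mathbb EY_k=a$.

*Step 1: two mixing distributions.* By continuity, choose constants $g>f$, $\tau>ge^s$ and $\vartheta>s/\sqrt2$ such that

$$
\eta:=1-(\tau+g+R)/2>0.
$$

If $s/\sqrt2<\pi$, we take $\vartheta<\pi$ and $R=|\tau-ge^{i\vartheta}|$. Otherwise we take $R=\tau+g$. Put $\Omega=\vartheta/a$, so that $\Omega^2=(1+\delta)\log J$ for a fixed $\delta>0$.

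In the first case, let $\sigma$ be the measure of Lemma A.1 pushed forward by $y\mapsto y/\Omega$. In the second case, let $\sigma=\tau\delta_0-g\delta_a$. In both cases $\sigma$ has total mass $\tau-g$ and total variation $R$. With $\mathsf C$ the standard Cauchy law, define

$$
G_0=\tau\delta_0+\sigma^-+\eta\mathsf C,\qquad G_1=g\delta_a+\nu,\qquad\nu=\sigma^++\eta\mathsf C .
$$

Both $G_0$ and $G_1$ are probability measures. The transform of $G_0-G_1=\tau\delta_0-g\delta_a-\sigma$ vanishes on $[-\Omega,\Omega]$. It is bounded and Lipschitz, uniformly in $J$.

Let $p_j=G_j*\phi_0$. The Cauchy component gives $(\nu*\phi_0)(y)\gtrsim(1+y^2)^{-1}$. Plancherel's identity, applied to the transform of $p_0-p_1$ and to its derivative, yields

$$
\int\frac{(p_0-p_1)^2}{\nu*\phi_0}\lesssim\int(1+y^2)(p_0-p_1)^2dy\lesssim\int_{|\omega|>\Omega}(1+\omega^2)e^{-\omega^2}d\omega=o(1/J). \tag{5}
$$

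*Step 2: two selection schemes.* Let $h=\min\{g\phi_a,\tau\phi_0\}$. Since $\log(\tau/g)>s$,

$$
\int(g\phi_a-h)\le\bar\Phi\Big(\frac{\log(\tau/g)}a-\frac a2\Big)=o(1/J). \tag{6}
$$

In the null scheme, draw $U_k\sim G_0$ and $Y_k\sim N(U_k,1)$, independently over $k$. If $U_k$ came from the component $\tau\delta_0$, set $I_k=1$ with probability $h(Y_k)/\{\tau\phi_0(Y_k)\}$. In all other cases set $I_k=0$. The law $Q_0$ of $(I_k,Y_k)$ has densities $(h,\ p_0-h)$ on $I_k=1$ and $I_k=0$, respectively.

In the alternative scheme, draw $U_k\sim G_1$ and $Y_k\sim N(U_k,1)$. Set $I_k=1$ exactly when $U_k$ came from $g\delta_a$. The law $Q_1$ has densities $(g\phi_a,\ \nu*\phi_0)$.

Let $Q$ have densities $(h,\ p_1-h)$. By (6), $\mathrm{TV}(Q,Q_1)=o(1/J)$. Since $p_1-h\ge\nu*\phi_0$, (5) gives $\chi^2(Q_0\|Q)=o(1/J)$. Hence $\mathrm{TV}(Q_0^{\otimes J},Q_1^{\otimes J})\to0$.

*Step 3: reduction to the current trial.* Put $S=\{k:I_k=1\}$ and

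$$
\psi_j(x_0)=\mathbb E_{Q_j^{\otimes J}}\,\varphi_{\bar\rho^S}(x_0,X_1,\dots,X_J).
$$

Step 2 shows that $\sup|\psi_0-\psi_1|\to0$.

In the null scheme, $S\subseteq D:=\{k:U_k=0\}$, so coherence gives $\varphi_{\bar\rho^S}\le\varphi_{\bar\rho^D}$. Conditionally on $U$, the radius $\bar\rho^D$ is fixed and is correct for $\theta=0$. Thus $\psi_0(X_0)$ has level $\alpha$ at $\theta=0$. By the Neyman–Pearson lemma, its power at $\theta_1$ is at most $\Phi(\kappa_0-z)$.

In the alternative scheme, conditionally on $(I,U)$, the data follow (1) and $\bar\rho^S$ is correct for $\theta=\theta_1$. Moreover, $\mathbb P(|S|\ge fJ)\to1$. Hence

$$
\mathbb E_{\theta_1}\psi_1(X_0)\ge\min_{|S|\ge fJ}\mathrm{Pow}(\varphi,\bar\rho^S)-o(1),
$$

which proves the first claim.

*Step 4: monotone families.* Replace $\varphi_{\bar\rho^S}$ by its limit as $X_k\to-\infty$ for all $k\in[J]\setminus S$. This makes the test no larger. By dominated convergence it preserves the robust power bound, because the means of the deleted sources are unrestricted.

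Take $\tau=1$, $G_0=\delta_0$, $f<g<e^{-s}$ and $\nu=(1-g)\delta_0$. The new tests depend on the historical data only through $(I_k,I_kY_k)$. By (6), the laws of this pair under the two schemes are within $o(1/J)$ in total variation. Step 3 now applies. ∎

### A.2 Proof of Theorem 3.1

*Part (i).* Let $B$ be the set of $b\in\mathcal C$ such that $(\Sigma b)_0=\theta_1$ and

$$
(\Sigma b)_k\le\theta_1-2\rho_k\quad\text{for all }k\in S(b):=\{k\in[J]:b_k>0\}.
$$

By (2), $b(\rho')\in B$ whenever $\rho'\ge\rho$. Call $k\in S(b)$ *slack* if its inequality is strict. We show that every $b\in B$ lies in the stated hull, by induction on $|S(b)|$ plus the number of slack indices.

If no index is slack, (2) gives $b=b(\rho^{S(b)})$. Otherwise, let $j$ be slack. Let $d$ be supported on $S(b)\cup\{0\}$ and solve $(\Sigma d)_k=\mathbf 1\{k=j\}$ on that set. Then $d_j=d^\top\Sigma d>0$. Consider the real $t$ satisfying

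$$
b_k+td_k\ge0\quad(k\in S(b)),\qquad(\Sigma b)_j+t\le\theta_1-2\rho_j .
$$

They form a closed interval with $0$ in its interior. It is bounded above by the last constraint and below because $d_j>0$.

At each endpoint $b+td\in B$, and no new index enters the support or becomes slack. In addition, either a coordinate has vanished or $j$ has ceased to be slack. Both endpoint vectors lie in the hull by induction, and hence so does $b$.

*Part (ii).* The function

$$
H_c(b)=b^\top\big(X-\tfrac{\theta_1}2\mathbf 1\big)+\tfrac12(\|b\|-c)_+^2-\tfrac12c^2
$$

is convex. Substituting $2\rho^\top b(\rho)=\theta_1\mathbf 1^\top b(\rho)-\kappa(\rho)^2$ gives

$$
H_c(b(\rho))=\kappa(\rho)(T_\rho-c)-\tfrac12(c-\kappa(\rho))_+^2 . \tag{7}
$$

Part (i) and convexity give

$$
\max_{\rho'\ge\rho}H_c(b(\rho'))=\max_{S}H_c(b(\rho^S)). \tag{8}
$$

If $\kappa_0\ge c$, the last term of (7) vanishes at every radius, and (ii) follows.

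*Part (iii).* Put $Z=X-\mathbb EX$. If $\theta\le0$ and $|\Delta|\le\rho$, then

$$
T_{\rho^S}\le u(\rho^S)^\top Z\quad\text{for every }S. \tag{9}
$$

Equality holds for every $S$ when $\theta=0$ and $\Delta=\rho$, which gives the lower bound. For the upper bound, apply (ii) and (9) with $\rho=|\Delta|$.

*Part (iv).* By (2), the correlation of $u(\rho)^\top Z$ with $u(\infty)^\top Z=Z_0/\sqrt{\Sigma_{00}}$ is $\kappa_0/\kappa(\rho)$. This is smallest at $\rho=0$. The claim follows because $\Phi_2(c,c;r)$ increases with $r$. ∎

### A.3 Proof of Theorem 3.2

*Part (i).* By (7) and (8),

$$
\varphi^*_\rho=\mathbf 1\Big\{\max_{\rho'\ge\rho}H_{c^*}(b(\rho'))\ge0\Big\},
$$

so the family is coherent. Rejection implies $\max_ST_{\rho^S}\ge c^*$. By (9), the level is therefore at most $A(c^*)\le\alpha$. If $\kappa(\rho)\ge c^*$, taking $S=[J]$ shows that $\varphi^*_\rho\ge\mathbf 1\{T_\rho\ge c^*\}$, which gives the power bound.

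*Part (ii).* Fix a finite $\rho$, and let $P_0$ be the null law with $\theta=0$ and $\Delta=\rho$. Fix $S$ and put $b=b(\rho^S)$, $\kappa=\|b\|$ and $T=T_{\rho^S}$. By (2), replacing $S$ with $S(b)$ changes none of these quantities, so assume $S=S(b)$.

Let $P_1=N(\rho+\Sigma b,\Sigma)$. By (2), its mean has coordinate $0$ equal to $\theta_1$ and coordinate $k\in S$ equal to $\theta_1-\rho_k$. Thus $P_1$ is an alternative for which $\rho^S$ is correct. Coherence gives

$$
\mathbb E_1(1-\varphi_\rho)\le\mathbb E_1(1-\varphi_{\rho^S})\le\Phi(c-\kappa)\le e^{-(\kappa-c)^2/2}.
$$

Since $dP_0/dP_1=e^{-\kappa T+\kappa^2/2}$,

$$
\mathbb E_0\big[(1-\varphi_\rho)\mathbf 1\{T\ge c+\varepsilon\}\big]\le e^{-\kappa(c+\varepsilon)+\kappa^2/2-(\kappa-c)^2/2}\le e^{-\kappa_0\varepsilon}.
$$

Sum over the $2^J$ original sets $S$ and use $\mathbb E_0\varphi_\rho\le\alpha$ to obtain

$$
P_0\Big(\max_ST_{\rho^S}\ge c+\varepsilon\Big)\le\alpha+2^Je^{-\kappa_0\varepsilon}.
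$$

Taking the supremum over $\rho$ proves the inequality. If $c<c^*$, choose $\varepsilon$ with $c+\varepsilon<c^*$. Then $A(c+\varepsilon)>\alpha$, and letting $\theta_1\to\infty$ gives a contradiction.

*Part (iii).* Suppose a coherent valid family matches BOND's power. In the notation above, $\varphi_{\rho^S}$ is then most powerful for $P_0$ against $P_1$, so it equals $\mathbf 1\{T\ge z\}$ almost everywhere. Take $\rho=0$. By coherence, $\varphi_0=1$ almost everywhere on $\{T_0\ge z\}\cup\{T_\infty\ge z\}$. If BOND borrows at $\rho=0$, these are distinct half-spaces, each of $P_0$-probability $\alpha$. This contradicts validity. ∎

### A.4 Proof of Proposition 3.3

Write $u(\rho;\Sigma)$ for the direction at target effect $1$. The maximizer of a strictly concave quadratic over $\mathcal C$ is continuous in its coefficients. Since $\|b(\rho)\|\le\kappa(0)$, (2) forces $b_k=0$ once $\rho_k$ exceeds a threshold that is locally bounded in $\Sigma$. Hence $u$ is jointly continuous in $\Sigma$ and in $\rho$ on the compact set $[0,\infty]^J$.

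The distribution function of $\max_Su(\rho^S;\Sigma)^\top Z$ is continuous and is strictly increasing on $(0,\infty)$. Its upper $\alpha$-quantile is therefore jointly continuous. The maximum of this quantile over $\rho$ is $c^*(\Sigma)$, which is thus continuous in $\Sigma$.

From any subsequence, extract a further one along which $\rho_n=|\Delta|/\theta_1$ converges in $[0,\infty]^J$. Relations (7)–(9) are algebraic and remain true with $\hat\Sigma$. After rescaling, rejection at a correct radius implies

$$
\max_Su(\rho_n^S;n\hat\Sigma)^\top\sqrt n(X-\mathbb EX)\ge c^*(n\hat\Sigma).
$$

By Slutsky's theorem, the limiting probability of this event is at most $A(c^*)\le\alpha$. ∎

### A.5 Proof of Theorem 4.1

Part (i) is Lemma A.2, in which $\bar\rho=0$.

For (ii), put $Y_k=\sqrt nX_k$, $t=\sqrt{2\log J}$ and $a=s/t$. For $0<\lambda<1/\sqrt2$, define

$$
L_\lambda(v)=1+e^v+|e^v-e^{i\lambda v}|.
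$$

This function increases on $[0,\infty)$, because

$$
\frac d{dv}|e^v-e^{i\lambda v}|^2=2e^v(e^v-\cos\lambda v+\lambda\sin\lambda v)\ge2e^v(1-\lambda^2)v\ge0 .
$$

Since $fL(s)>2$, we can fix such a $\lambda$ and an $\varepsilon\in(0,1/2)$ with $fL_\lambda(s)>2+6\varepsilon$.

*The test.* Put $\Omega=\lambda t$ and $\hat G=J^{-1}e^{\Omega^2/2}\sum_{k=1}^Je^{i\Omega Y_k}$. Whatever the means are,

$$
\mathbb E\hat G=\frac1J\sum_{k=1}^Je^{i\Omega\mathbb EY_k},\qquad\mathbb E|\hat G-\mathbb E\hat G|^2\le J^{2\lambda^2-1}\to0. \tag{10}
$$

Define $x$ here by $J\bar\Phi(x)=\log J$, so that $x/t\to1$. For $m\le0$ and $D\subseteq[J]$, write $\tau=|D|/J$. Call $(m,D)$ *plausible* if

$$
\#\{k\in D:Y_k>m+x\}\le(\tau+\varepsilon)\log J\quad\text{and}\quad|\hat G-\tau e^{i\Omega m}|\le1-\tau+\varepsilon. \tag{11}
$$

Reject at $\rho$ if no plausible pair has $D\supseteq\{k\in[J]:\rho_k=0\}$. This family is coherent.

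Under a null for which $\rho$ is correct, consider the pair $m=\sqrt n\,\theta$ and $D=\{k\in[J]:\rho_k=0\}$. By Chebyshev's inequality and (10), it fails (11) with probability at most $\varepsilon^{-2}(1/\log J+J^{2\lambda^2-1})$. The family is therefore valid for all large $J$. For the remaining $J$, never reject.

*The power.* Let $|S|\ge fJ$ and $\mathbb EY_k=a$ for $k\in S$. The count

$$
N(v)=\#\{k\in S:Y_k>a+x-v/t\}
$$

is nondecreasing in $v$. For fixed $v$, it is binomial with mean at least $(fe^v+o(1))\log J$. Apply Chebyshev's inequality on a fixed finite grid of values of $v$, and use (10). With probability tending to one, uniformly in $S$ and in the other means,

$$
N(v)\ge(\min\{fe^v,2\}-\varepsilon)\log J\ \text{ for all }v\ge s,\qquad|\hat G-fe^{i\Omega a}|\le1-f+\varepsilon. \tag{12}
$$

Suppose that (12) holds and that some plausible $(m,D)$ has $D\supseteq S$. Put $v=t(a-m)\ge s$. The first conditions in (11) and (12), together with $\tau+2\varepsilon<2$, give $fe^v\le\tau+2\varepsilon$. The second conditions give

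$$
f+\tau+|\tau-fe^{i\lambda v}|\le2+2\varepsilon .
$$

The left side is nondecreasing and 2-Lipschitz in $\tau$. Replacing $\tau$ by $fe^v$ therefore gives $fL_\lambda(v)\le2+6\varepsilon$. This contradicts $fL_\lambda(v)\ge fL_\lambda(s)>2+6\varepsilon$. Hence the test rejects on the event (12). ∎

### A.6 Proof of Theorem 4.2

*Lower bounds.* Apply Lemma A.2 with $s=2$ and $f<2/L(2)$. For $|S|\ge fJ$,

$$
\kappa(\bar\rho^S)^2\ge|S|a^2\ge\frac{2fJ}{\log J}.
$$

Since $\kappa_0\le a\to0$, every coherent valid family has robust power at most $\alpha+o(1)<1-\beta$ at one of these radii. Thus $K_J^2\ge2fJ/\log J$ for large $J$. Now let $f\uparrow2/L(2)$, where $L(2)=15.689\ldots$. For monotone families, let $f\uparrow e^{-2}$ instead.

*Upper bound.* Rule (4) is coherent and nondecreasing in the data. Under the null, $V_k\le\xi_k$ for independent standard normal variables $\xi_k$. The union bound and Chebyshev's inequality show that the two rejection events each have probability at most $\alpha/2$.

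Under the alternative, $V_k\ge\xi_k+a_k$, where $a_k=\sqrt{n_k}(\theta_1-2\rho_k)$. Fix $\varepsilon>0$ and suppose that

$$
\kappa(\rho)^2=\sum_k(a_k)_+^2\ge(1+\varepsilon)\frac{2J}{e^2\log J}.
$$

If some $a_k\ge2x$, the first event in (4) has probability tending to one, because $z_{1-\alpha/(2J+2)}\sim x\sim\sqrt{2\log J}$.

Otherwise, every $a_k$ is below $2x$. The normal hazard rate at $y$ is at least $y$. Hence, for large $J$ and all $0<a<2x$,

$$
\frac{\bar\Phi(x-a)}{\bar\Phi(x)}\ge e^{(x-1)\min\{a,1\}}\ge\frac{e^2}4(x-1)^2a^2 .
$$

The last step uses $e^y\ge e^2y^2/4$ for $y\ge0$ when $a\le1$, and $e^{x-1}\ge e^2x^4$ when $a>1$. The count $N=\#\{k:V_k>x\}$ therefore satisfies

$$
\mathbb EN\ge\frac{\log J}{J+1}\cdot\frac{e^2}4(x-1)^2\kappa(\rho)^2\ge(1+\varepsilon-o(1))\log J .
$$

Since $\operatorname{Var}N\le\mathbb EN$, the second event in (4) has probability tending to one. All these bounds are uniform in $\theta_1$, $\rho$ and $\Delta$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
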